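# A data-dependent generalisation error bound for all monotone bipartite ranking measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Area Under the ROC Curve (AUC) tests a scoring function on lists with one positive and one negative instance. We study lists of $a$ positive and $b$ negative instances, drawn independently, and treat simultaneously all $[0,1]$-valued losses that are monotone in the scores. For every function class and all distributions, one Rademacher average computed on the training set gives the largest generalisation error over these losses, up to universal constants and a confidence term. With $n$ positive and $m$ negative examples, and pairwise comparisons of VC dimension $d$, this error is $O(\sqrt{d(a\ln(2a)/n+b\ln(2b)/m)})$. For $d\ge6$, no estimator has a better worst-case rate. We then learn a single randomised scoring function that competes with the best member of such a class for every monotone rank-based loss and every list length at once. For balanced lists and samples, its worst-case excess risk is optimal up to a factor $O(\sqrt{\ln n})$. Without monotonicity, evaluating even one function on all rank-based losses with $a=b=k$ can require order $k^2/\ln k$ examples.

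## 1. Introduction

In bipartite ranking, a scoring function is learned from $n$ positive and $m$ negative examples and then used to sort new lists, such as the results of a query or the sentences of a document. Much of the theory concerns the AUC, which uses the shortest possible list. Usunier et al. (2005) bounded its generalisation error by a Rademacher average computed on the training set. They found that the minority class governs the error, and asked for a complexity measure that would remain data-dependent while giving more general results.

Users, however, judge longer lists, by average precision, discounted gain, reciprocal rank or precision at a cut-off. The measure and the list length may be chosen after training, and different measures prefer different functions. What these measures share is monotonicity: moving a positive instance up never hurts.

We ask what a training set guarantees under this property alone. Let $\mathbb EL_f$ be the expected loss of $f$ on a list of $a$ positive and $b$ negative instances, drawn independently. Let $\hat{\mathbb E}_SL_f$ be its average over the lists formed from the training set $S$. We study

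$$\Gamma_{a,b}(\mathcal F)=\sup_{f\in\mathcal F}\ \sup_{L\text{ monotone}}\big|\mathbb EL_f-\hat{\mathbb E}_SL_f\big|, \tag{1}$$

where losses take values in $[0,1]$. We obtain three results.

First, a data-dependent Rademacher average bounds (1) from above and from below, up to universal constants and a confidence term (theorem 1). No assumption is made on the class or the distributions. The lower bound uses losses that depend on the values of the scores, and not only on their order.

Second, if the pairwise comparisons made by $\mathcal F$ have VC dimension $d$, then accuracy $\varepsilon$ at fixed confidence is reached with

$$n\asymp \frac{d\,a\ln(2a)}{\varepsilon^2},\qquad m\asymp \frac{d\,b\ln(2b)}{\varepsilon^2}.$$

For $d\ge6$ and small $\varepsilon$, these sizes are necessary in the worst case, even for one rank-based loss (theorems 5 and 12). All monotone measures together thus cost no more than the hardest one. The limiting class is the one that is scarce relative to its number in the list, and it may be the majority class.

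Third, if randomised scores are allowed, the measure need not be chosen before learning. When the level sets of $\mathcal F$ have finite VC dimension, one learned function is nearly as good as the best member of $\mathcal F$ for every monotone rank-based loss, although that member changes with the loss (theorem 9). The sample size needed is again linear in the list length, up to logarithms.

Section 2 discusses earlier work. Section 3 proves the data-dependent bound, and section 4 calculates it for VC and kernel classes. Section 5 gives the learning result and section 6 the lower bounds.

## 2. Related work

Bounds for the AUC and the pairwise ranking risk are given in (Agarwal et al., 2005; Usunier et al., 2005; Clémençon et al., 2008). Later work treats linear rank statistics (Clémençon et al., 2021), statistics with weak interactions (Maurer & Pontil, 2019), Lipschitz losses on lists (Tewari & Chaudhuri, 2015), and higher-order U-processes of VC type (Clémençon et al., 2016; Minsker & Yao, 2026). These results fix the loss, or assume that the losses form a class of small complexity. For one fixed rank-based loss and finite pairwise VC dimension, the blocking argument of Hoeffding (1963) already gives a nearly linear dependence on the list length. It does not give this uniformly over losses.

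Uniformity can be obtained by replacing the instances of the list one at a time, as in (Livni & Mansour, 2019; Holzman et al., 2026). The resulting sample size is quadratic in the list length. The closest result to our bounds is that of Guo et al. (2021), who show that $\tilde O(k/\varepsilon^2)$ samples suffice for strongly monotone problems in $k$ independent real variables. In our setting, this corresponds to one fixed scoring function, up to logarithms. Lemma 11 borrows their idea of comparing a distribution with a slightly shifted one.

Our complexity is a local Rademacher average (Bartlett et al., 2005). Theorem 5(ii) bounds it for VC-major classes, for which the bounds of (Giné & Koltchinskii, 2006; Baraud, 2016) carry further logarithmic factors.

Provost and Fawcett (2001) select a classifier from the ROC convex hull for each cost ratio. These classifiers need not be nested, so they do not define a ranking. Omnipredictors (Gopalan et al., 2022; Okoroafor et al., 2025; Gibbs & Tibshirani, 2025) are single functions that are good for many losses on single instances. Their additive errors, summed over a list, again lead to a quadratic sample size. Our algorithm follows the game over cost ratios used by Gibbs and Tibshirani, with the second-order update of Cesa-Bianchi et al. (2007). What we add is a relative error bound in each coordinate of the ROC curve, and its transfer to lists.

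## 3. A bound for all monotone losses

### 3.1. Notations and Definitions

Let $P$ and $Q$ be the distributions of positive and negative instances. The sample $S=(x_1,\dots,x_n,x'_1,\dots,x'_m)$ has law $P^n\times Q^m$, and its empirical measures are $P_n$ and $Q_m$. We write $Ph$ for $\int h\,dP$. The letters $C,c$ denote positive universal constants that may change from line to line. Functions and suprema are assumed measurable.

A *loss* is a function $L(s_1,\dots,s_a;t_1,\dots,t_b)\in[0,1]$ of the scores of $a\ge1$ positive and $b\ge1$ negative instances. It is *monotone* if it is nonincreasing in each $s_i$ and nondecreasing in each $t_j$. It is a *ranking loss* if

$$L=\Psi\big((\mathbf 1_{s_i\le t_j})_{i,j}\big),$$

and a *monotone ranking loss* if moreover $\Psi$ is nondecreasing. Each measure named in the introduction, normalised and subtracted from one, is a monotone ranking loss when ties are resolved against the positives.

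We denote by $\mathbb EL_f$ the mean loss of the scores given by $f$ to a list drawn from $P^a\times Q^b$, and by $\hat{\mathbb E}_SL_f$ the same mean under $P_n^a\times Q_m^b$.

Let $\mathcal M$ be the set of functions $\varphi\circ f$ with $f\in\mathcal F$ and $\varphi:\mathbb R\to[-1,1]$ nondecreasing or nonincreasing. With independent Rademacher variables $\sigma_i$, define

$$\hat R_+=a\,\mathbb E_\sigma\sup\Big\{\frac1n\sum_{i=1}^n\sigma_ih(x_i)\ :\ h\in\mathcal M,\ P_nh^2\le\frac1a\Big\}.$$

Define $\hat R_-$ in the same way from $b$ and the negative examples, and set $\hat R^{iso}_{a,b}(\mathcal F)=\hat R_++\hat R_-$. This quantity measures how well isotonic regression fits random signs along the best ordering in $\mathcal F$.

### 3.2. Main result

**Theorem 1.** *Fix $\mathcal F,P,Q,a,b$ and $\delta\in(0,1)$, and let $\tau=\sqrt{(a/n+b/m)\ln(2/\delta)}$. With probability at least $1-\delta$,*

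$$c\min\{1,\hat R^{iso}_{a,b}(\mathcal F)\}-C\tau\ \le\ \Gamma_{a,b}(\mathcal F)\ \le\ C\big(\hat R^{iso}_{a,b}(\mathcal F)+\tau\big).$$

*Proof.* Write $\Gamma=\Gamma_{a,b}(\mathcal F)$. We first compare $\Gamma$, on every sample, with an ordinary empirical process. Put

$$\mathcal B=\{h\in\mathcal M:Ph^2\le1/a\},\qquad \Omega_+=a\sup_{h\in\mathcal B}(P_n-P)h,$$

and define $\Omega_-$ likewise. The class $\mathcal B$ is symmetric. If $h\in\mathcal B$, the squares of its positive and negative parts also belong to $\mathcal B$. Hence

$$|(P_n-P)h^2|\le2\Omega_+/a\qquad(h\in\mathcal B). \tag{2}$$

The next lemma adapts the classical argument bounding the total influence of a monotone Boolean function (see e.g. Bshouty & Tamon, 1996).

**Lemma 2.** *Let $\mu,\nu$ be distributions on $\mathbb R$. Let $G:\mathbb R^a\to[0,1]$ be nondecreasing in all coordinates, or nonincreasing in all of them. Then*

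$$|\nu^aG-\mu^aG|\le2a\sup\{(\nu-\mu)\varphi:\ \varphi\text{ monotone},\ |\varphi|\le1,\ \mu\varphi^2\le1/a\}.$$

*Proof.* Let $\mu_t=(1-t)\mu+t\nu$. Let $g_{i,t}$ be the conditional expectation of $G-\mu_t^aG$ given coordinate $i$, under $\mu_t^a$. These are projections on mutually orthogonal subspaces, so $\sum_i\mu_tg_{i,t}^2\le1$.

Their average $\varphi_t=a^{-1}\sum_ig_{i,t}$ is monotone, is bounded by one, and satisfies $(1-t)\mu\varphi_t^2\le\mu_t\varphi_t^2\le1/a$. Thus $\pm\sqrt{1-t}\,\varphi_t$ are admissible in the supremum. Finally,

$$\frac d{dt}\mu_t^aG=a(\nu-\mu)\varphi_t,\qquad\int_0^1(1-t)^{-1/2}dt=2.\qquad\square$$

Apply lemma 2 to replace $P$ by $P_n$, with the negatives integrated out, and then to replace $Q$ by $Q_m$. This gives

$$\Gamma\le2\Omega_++2\Omega_-. \tag{3}$$

**Lemma 3.** *On every sample, $\Gamma\ge\min\{1,\Omega_+\}/288$, and likewise for $\Omega_-$.*

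*Proof.* Choose $h=\varphi\circ f\in\mathcal B$ with $(P_n-P)h\ge\Omega_+/(2a)$. Let $M=\max\{1,\Omega_+\}$, $\kappa=1/(8M)$ and $\psi(y)=1/(1+e^{-y})$. Consider

$$G=\psi\Big(\kappa\sum_{i=1}^a(h(X_i)-Ph)\Big).$$

Either $G$ or $1-G$ is a monotone loss of the scores $f(X_i)$.

Let the $X_i$ be independent with law $(1-t)P+tP_n$. The derivative of $\mathbb EG$ in $t$ is $a(P_n-P)(\gamma\circ h)$, where

$$\gamma(y)=\mathbb E\psi(\kappa(y+Y)),\qquad Y=\sum_{i=2}^ah(X_i)-aPh.$$

We have $|\mathbb EY|\le1+\Omega_+$, and (2) gives $\operatorname{Var}Y\le1+2\Omega_+$. So $\mathbb E(\kappa Y)^2\le7/64$, and Markov's inequality yields $\gamma'(0)\ge\frac{57}{64}\kappa\psi'(1)\ge\kappa/6$.

Since $|\psi''|\le\psi'$, the ratio $\gamma'(y)/\gamma'(0)$ lies in $[e^{-1/8},e^{1/8}]$ for $|y|\le1$. On this interval,

$$\gamma(y)=\gamma(0)+\gamma'(0)\big(e^{-1/8}y+(e^{1/8}-e^{-1/8})\chi(y)\big),$$

where $\chi$ is nondecreasing and 1-Lipschitz, with $\chi(0)=0$. In particular $\chi\circ h\in\mathcal B$. The derivative of $\mathbb EG$ is therefore at least

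$$\gamma'(0)\,\Omega_+\big(\tfrac12e^{-1/8}-(e^{1/8}-e^{-1/8})\big)\ge\kappa\Omega_+/36.$$

Integrating over $t\in[0,1]$ proves the lemma. □

We now use known facts: the symmetrisation inequalities, Talagrand's inequality (Massart, 2000), and the concentration of conditional Rademacher averages (Boucheron et al., 2013).

**Lemma 4.** *For a symmetric class of functions with $|h|\le1$ and $Ph^2\le r$, let $Z_1=\sup_h(P_n-P)h$ and $Z_2=\mathbb E_\sigma\sup_h\frac1n\sum_i\sigma_ih(x_i)$. Then $\mathbb EZ_1\le2\mathbb EZ_2$ and $\mathbb EZ_2\le2\mathbb EZ_1+\sqrt{r/n}$. For $x>0$, each $Z_i$ satisfies, with probability at least $1-2e^{-x}$,*

$$|Z_i-\mathbb EZ_i|\le\tfrac12\mathbb EZ_i+C\big(\sqrt{rx/n}+x/n\big).$$

To finish the proof of theorem 1, we may assume $\tau\le1$. Apply lemma 4 to $\mathcal B$, and write $R_+=aZ_2$. With probability at least $1-\delta/2$,

$$\Omega_+\le C_1(R_++\tau),\qquad R_+\le C_1(\Omega_++\tau), \tag{4}$$

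for a universal $C_1$. The same holds for the negatives.

By (2) and rescaling, $R_+\le\sqrt{1+2\Omega_+}\,\hat R_+\le(1+\Omega_+)\hat R_+$. If $C_1\hat R_+>1/2$, the upper bound of the theorem is trivial. Otherwise (4) gives $\Omega_+\le2C_1(\hat R_++\tau)$. The same argument for the negatives, together with (3), proves the upper bound.

If $\Omega_+\ge1/4$, the lower bound follows from lemma 3. Otherwise, take $h\in\mathcal M$ with $P_nh^2\le1/a$, and write $Ph^2=\lambda^2/a$. If $\lambda>1$, then (2) applied to $h/\lambda$ gives $1-\lambda^{-2}\le1/2$. Thus $\lambda^2\le2$ in all cases, and $\hat R_+\le\sqrt2R_+$. By (4) and lemma 3, $\hat R_+\le C(\Gamma+\tau)$. The negatives are treated identically. □

## 4. Calculating the bound

The *level dimension* of $\mathcal F$ is the VC dimension of its level sets $\{f>t\}$, for $f\in\mathcal F$ and $t\in\mathbb R$. Its *pair dimension* is the VC dimension of the sets $\{(x,x'):f(x)\le f(x')\}$. Pairing off the points of a shattered set shows that pair dimension $d$ implies level dimension at most $2d+1$.

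**Theorem 5.** *Let $d\ge1$. The following hold on every sample.*

*(i) If $\mathcal F$ has pair dimension at most $d$, then*

$$\hat R^{iso}_{a,b}(\mathcal F)\le C\sqrt{d\Big(\frac{a\ln(2a)}n+\frac{b\ln(2b)}m\Big)}.$$

*(ii) If $\mathcal F$ has level dimension at most $d$, the same bound holds with $\ln(2a)\ln\ln(8a)$ in place of $\ln(2a)$, and likewise for $b$.*

*Proof.* Put $J=\lceil\log_2a\rceil$. A *$\mu$-chain* is a sequence of sets $A_0\supseteq\dots\supseteq A_J$ with $\mu(A_j)\le2^{-j}$.

**Lemma 6.** *Let $\mu$ be a distribution and $\xi$ a finite signed measure. If $0\le h\le1$ and $\mu h^2\le1/a$, there is a $\mu$-chain of level sets of $h$ such that*

$$|\xi h|\le\sqrt{3/a}\,\Big(\sum_{j=0}^J2^j\xi(A_j)^2\Big)^{1/2}.$$

*Proof.* For $j<J$, let $T_j$ be the set of $t\in[0,1)$ with $2^{-j-1}<\mu(h>t)\le2^{-j}$. Let $T_J$ contain the remaining $t$, and let $l_j$ be the length of $T_j$. Then

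$$\mu h^2=\int_0^1\!\!\int_0^1\mu(h>\max\{t,t'\})\,dt\,dt'\ge\sum_{j<J}l_j^22^{-j-1},$$

so $\sum_{j\le J}l_j^22^{-j}\le3/a$.

If $l_j>0$, choose $A_j=\{h>t\}$ with $t\in T_j$ such that $|\xi(A_j)|$ is at least the average of $|\xi(h>t)|$ over $T_j$. Otherwise put $A_j=A_{j+1}$, with $A_{J+1}=\emptyset$. Then $|\xi h|\le\sum_jl_j|\xi(A_j)|$, and the Cauchy–Schwarz inequality concludes. □

Take $\mu=P_n$ and $\xi=\frac1n\sum_i\sigma_i\delta_{x_i}$, and identify sets with their traces on the sample. By splitting $h$ into its positive and negative parts, and treating $-\mathcal F$ like $\mathcal F$, it suffices to bound $a\,\mathbb E_\sigma\sup_fZ_f$. Here $Z_f$ is the supremum of $|\xi h|$ over the $[0,1]$-valued nondecreasing functions $h$ of $f$ with $P_nh^2\le1/a$.

We use three standard facts.

- Under any distribution and for $0<\rho\le1$, a class of sets of VC dimension at most $d$ contains a $\rho$-cover of size at most $(C/\rho)^d$, distance being the measure of the symmetric difference (Haussler, 1995).
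- For such a class, Dudley's chaining bound then gives
$$\mathbb E_\sigma\sup_{P_n(A\triangle B)\le\rho}(\xi(A)-\xi(B))^2\le C\rho d\ln(2/\rho)/n. \tag{5}$$
- The expected maximum of $M$ convex $\ell$-Lipschitz functions of $\sigma$ exceeds their largest expectation by at most $C\ell\sqrt{\ln M}$ (Boucheron et al., 2013).

For one function $f$, the level sets are initial segments of the sorted sample. By Doob's inequality, the maximum of $\xi(A)^2$ over those of mass at most $2^{-j}$ has expectation at most $4\cdot2^{-j}/n$. Lemma 6 gives

$$\mathbb E_\sigma Z_f\le\sqrt{12(J+1)/(an)}. \tag{6}$$

*(i)* Choose at most $(Ca^2)^d$ functions $f_0$ whose comparison sets form an $a^{-2}$-cover under $P_n\times P_n$. Let $f_0$ approximate $f$. We claim that every level set $A$ of $f$ is within $2/a$ of a level set $B$ of $f_0$.

If $P_n(A)\le1/a$, take $B=\emptyset$. Otherwise let $u$ be the least value with $P_n(A\cap\{f_0\le u\})>1/a$, and take $B=\{f_0\ge u\}$. Then $P_n(A\setminus B)\le1/a$. The two functions disagree on every pair in $(A\cap\{f_0\le u\})\times(B\setminus A)$, so $P_n(B\setminus A)\le1/a$ too.

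Make this replacement in $h=\int_0^1\mathbf 1_{h>t}\,dt$. We obtain a nondecreasing function $h_0$ of $f_0$ with $P_n(h-h_0)^2\le2/a$, hence $P_nh_0^2\le9/a$ and $|\xi h_0|\le3Z_{f_0}$. The remainder $\xi(h-h_0)$ is controlled by (5), with $\rho=\min\{1,2/a\}$. Each $Z_{f_0}$ is convex and $(an)^{-1/2}$-Lipschitz in $\sigma$. With (6), this yields $\mathbb E_\sigma\sup_fZ_f\le C\sqrt{d\ln(2a)/(an)}$.

*(ii)* Covering the sets of a chain separately would cost an entropy of order $dJ^2$. Their nesting reduces this cost, as the next lemma shows (see Appendix A).

**Lemma 7.** *In a class of VC dimension at most $d$, there is a family $\mathcal N$ of $\mu$-chains with $\ln|\mathcal N|\le Cd(J+1)\ln(J+2)$ and the following property. For every $\mu$-chain $(A_j)$ in the class, some $(B_j)\in\mathcal N$ satisfies $\mu(A_j\triangle B_j)\le2^{-j}/(J+1)$ for all $j$.*

For a fixed chain, $(\sum_j2^j\xi(B_j)^2)^{1/2}$ is convex in $\sigma$, with expectation at most $\sqrt{(J+1)/n}$. It is $\sqrt{6/n}$-Lipschitz, since the Gram matrix of the functions $2^{j/2}\mathbf 1_{B_j}$ in $L^2(P_n)$ has entries in $[0,2^{-|i-j|/2}]$. Its maximum over $\mathcal N$ thus has expectation at most $C\sqrt{d(J+1)\ln(J+2)/n}$.

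By (5), the expected supremum of $\sum_j2^j(\xi(A_j)-\xi(B_j))^2$ is at most $Cd(J+1)/n$. The triangle inequality and lemma 6 finish the proof. □

Kernel classes may have infinite level dimension, so we use a margin. Let $K$ be a kernel with a separable Hilbert space and $K(x,x)\le1$. Let $\mathcal F_{K,B}$ be the ball of radius $B$ in that space. For a loss $L$, let $L^\gamma$ be the loss evaluated after lowering every positive score by $\gamma/2$ and raising every negative score by $\gamma/2$.

**Theorem 8.** *Fix $a,b$. With probability at least $1-\delta$, all $f\in\mathcal F_{K,B}$ and all monotone losses $L$ satisfy*

$$\mathbb EL_f\le\hat{\mathbb E}_SL^1_f+C\sqrt{\Big(\frac an+\frac bm\Big)\Big((1+B^2)\ln(n+m)+\ln\frac2\delta\Big)}.$$

*Proof.* We use the Gaussian perturbation of Langford and Shawe-Taylor (2002). Put $N=n+m$ and $r=a/n+b/m$. We may assume $r\le1$, so that $a+b\le N$.

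Apply theorems 1 and 5 to a single function $u$, and integrate the tail. This gives $\mathbb E_S\exp(\Gamma_{a,b}(\{u\})^2/(Cr))\le2N$.

Let $Z$ be the centred Gaussian process with covariance $K/(64\ln N)$. The law of $f+Z$ has relative entropy at most $32B^2\ln N$ with respect to that of $Z$. By Markov's inequality and the Donsker–Varadhan inequality, with probability at least $1-\delta$, every $f$ satisfies

$$\mathbb E_Z\Gamma_{a,b}(\{f+Z\})^2\le Cr\big(32B^2\ln N+\ln(2N/\delta)\big).$$

On any fixed list, $|Z|\le1/4$ at all instances except with probability $2/N$. On that event, $L_f\le L^{1/2}_{f+Z}\le L^1_f$. Hence $\mathbb EL_f\le\hat{\mathbb E}_SL^1_f+\mathbb E_Z\Gamma_{a,b}(\{f+Z\})+4/N$, and the result follows. □

## 5. Learning one function for all measures

ROC curves of functions in $\mathcal F$ may cross, so no member of $\mathcal F$ need be best for all losses. We therefore allow a *randomised scoring function*, which need not belong to $\mathcal F$ and draws its score independently for each instance of the list. Its risk includes this randomness.

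Let $s(N)$ be the largest number of subsets that the level sets of $\mathcal F$ cut from $N$ points.

**Theorem 9.** *Let $\Lambda=\ln\big(2(n+m)s(n+m)/\delta\big)$. There is an algorithm which, given $\mathcal F$, $S$ and $\delta$, returns a randomised scoring function $g$ with the following property. With probability at least $1-\delta$, simultaneously for all $a,b\ge1$ and all monotone ranking losses $L$,*

$$\mathbb EL_g\le\inf_{f\in\mathcal F}\mathbb EL_f+C\sqrt{\Lambda\Big(\frac{a\ln(2a)}n+\frac{b\ln(2b)}m\Big)}.$$

For level dimension $d\ge1$, Sauer's lemma gives $\Lambda\le C(d\ln(n+m)+\ln(2/\delta))$. For a finite class, such as a set of search engines to be combined, $\Lambda\le C\ln(|\mathcal F|(n+m)/\delta)$. In that case the algorithm uses a number of arithmetic operations polynomial in $|\mathcal F|$, $n$ and $m$.

*Proof.* Write $\beta_f(t)=P(f\le t)$ and $\alpha_f(t)=Q(f>t)$ for the two error rates. For a set $A$, write $\beta_A=P(A^c)$ and $\alpha_A=Q(A)$. On $[0,1]$, define

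$$e_\varepsilon(u)=\varepsilon\sqrt{u(1-u)+\varepsilon^2},\qquad\Pi_\varepsilon(u)=u+e_\varepsilon(u).$$

The function $e_\varepsilon$ is $\frac12$-Lipschitz, so $\Pi_\varepsilon$ is strictly increasing. The first step merges arbitrary classifiers into one ROC curve (see Appendix B).

**Lemma 10.** *Let $\mathcal A$ be a fixed finite family of sets, and let $\Lambda\ge\ln(2(n+m)|\mathcal A|/\delta)$. Put $\varepsilon_+=C_0\sqrt{\Lambda/n}$ and $\varepsilon_-=C_0\sqrt{\Lambda/m}$, for a large universal $C_0$. From $S$ one can construct a randomised $g$ such that, with probability at least $1-\delta$, every $A\in\mathcal A$ admits a threshold $t$ with*

$$\beta_g(t)\le\Pi_{\varepsilon_+}(\beta_A),\qquad\alpha_g(t)\le\Pi_{\varepsilon_-}(\alpha_A). \tag{7}$$

The second step passes from ROC curves to lists.

**Lemma 11.** *Let $\varepsilon_+,\varepsilon_->0$. Suppose that every level set $A$ of $f$ admits a threshold satisfying (7). Then, for all $a,b$ and all monotone ranking losses,*

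$$\mathbb EL_g\le\mathbb EL_f+C\big(\varepsilon_+\sqrt{a\ln(2a)}+\varepsilon_-\sqrt{b\ln(2b)}\big).$$

*Proof.* We may assume $a\varepsilon_+^2\le1$ and $b\varepsilon_-^2\le1$. Define

$$W_f=\{(u,v)\in\mathbb R^2:\ \beta_f(t)<u\text{ and }\alpha_f(t)\le v\text{ for some }t\}.$$

Let $U_i,V_j$ be independent and uniform on $(0,1)$. Generate the scores as $s_i=\inf\{t:\beta_f(t)\ge U_i\}$ and $t_j=\inf\{t:\alpha_f(t)\le V_j\}$. Then $s_i>t_j$ exactly when $(U_i,V_j)\in W_f$. Thus $\mathbb EL_f=\mathbb EH_f(U,V)$, where

$$H_f(u,v)=\Psi\big((\mathbf 1_{(u_i,v_j)\notin W_f})_{i,j}\big)$$

is nonincreasing in all coordinates. The same representation holds for $g$.

By (7), $(U_i,V_j)\in W_f$ implies $(\Pi_{\varepsilon_+}(U_i),\Pi_{\varepsilon_-}(V_j))\in W_g$. Applying these maps coordinatewise, we get

$$\mathbb EH_g(\Pi_{\varepsilon_+}(U),\Pi_{\varepsilon_-}(V))\le\mathbb EL_f.$$

It remains to bound the effect of the two maps. Let $\varepsilon=\varepsilon_+$, let $\mu$ be uniform on $(0,1)$, and let $\nu$ be its image under $\Pi_\varepsilon$. If $0\le u\le y\le1$ and $\Pi_\varepsilon(u)\ge y$, the Lipschitz property gives $y-u\le2e_\varepsilon(y)$. Hence every half-line $A$ satisfies

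$$|(\nu-\mu)(A)|\le2\varepsilon\sqrt{\mu(A)+\varepsilon^2}.$$

Every $\mu$-chain of level sets of a monotone function therefore has $\sum_j2^j(\nu-\mu)(A_j)^2\le4\varepsilon^2(J+1+4a\varepsilon^2)$. Apply lemma 6 to the positive and negative parts of $\varphi$ in lemma 2. This shows that replacing $\nu$ by $\mu$ changes $\mathbb EH_g$ by at most $C\varepsilon\sqrt{a\ln(2a)}$. The negatives are treated in the same way. □

To prove theorem 9, we may assume $n,m\ge2$. Split each of the two samples in half. Let $\mathcal A$ contain one level set for each trace on the union of the first halves, so that $|\mathcal A|\le s(n+m)$.

Symmetric differences of level sets have growth function at most $s^2$. By the $\varepsilon$-net theorem (Blumer et al., 1989), with probability at least $1-\delta/2$, each one that misses the first halves has $P$-mass at most $C\Lambda/n$ and $Q$-mass at most $C\Lambda/m$.

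Apply lemma 10 to $\mathcal A$ and the second halves, with $\delta/2$. Since $\Pi_\varepsilon$ is $\frac32$-Lipschitz, (7) extends to all level sets after multiplying $\varepsilon_\pm$ by a constant. This event does not involve $a$, $b$ or $L$, and lemma 11 concludes. □

## 6. Lower bounds

Let $L^{top}=\prod_i\max_j\mathbf 1_{s_i\le t_j}$. This monotone ranking loss equals one when the list is not headed by a positive instance.

**Theorem 12.** *Let $d\ge6$.*

*(i) For all $a,b,n,m$, there are a class $\mathcal F$ with level and pair dimensions at most $d$, and a monotone ranking loss $L$, such that any estimates $(\hat E_f)_{f\in\mathcal F}$ satisfy, for some $P,Q$,*

$$\mathbb E_S\sup_f|\hat E_f-\mathbb EL_f|\ge c\min\Big\{1,\sqrt{d\Big(\frac{a\ln(2a)}n+\frac{b\ln(2b)}m\Big)}\Big\}.$$

*(ii) For $a=b=k$ and all $n,m$, there is such a class for which any algorithm returning a randomised scoring function $g$ satisfies, for some $P,Q$,*

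$$\mathbb E_S\,\mathbb EL^{top}_g-\inf_{f\in\mathcal F}\mathbb EL^{top}_f\ge c\min\{1,\sqrt{dk\ln(2k)/n}\}.$$

*(iii) Let $a=b=k$ be sufficiently large, and let $n\le ck^2/\ln k$. There is a single function $f$ such that any estimates $(\hat E_L)$ satisfy $\mathbb E_S\sup_L|\hat E_L-\mathbb EL_f|\ge c$ for some $P,Q$. Here the supremum is over all ranking losses, monotone or not.*

*Proof.* Take the cells $\{1,\dots,D\}\times\{1,\dots,q\}$, with uniform distribution $U$. Draw $z$ uniformly from $\{1,\dots,q\}^D$, and put $A_z=\{(i,z_i):i\le D\}$. For $0<\varepsilon\le1$, let $P_z$ have density $1+\varepsilon(\mathbf 1_{A_z}-1/q)$ with respect to $U$. It suffices to prove each bound on average over $z$.

**Lemma 13.** *Let $0<\kappa\le1$ and $n\varepsilon^2\le\kappa^2Dq\ln(1+q)$. Let $w$ be a $[0,1]$-valued function on the cells with $\sum_xw(x)\le2D$, computed from $n$ draws from $P_z$ and from independent randomness. Then*

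$$\mathbb E\,\frac1D\sum_x(\mathbf 1_{A_z}(x)-1/q)\,w(x)\le2\kappa.$$

*Proof.* Put $\lambda=\ln(1+\kappa q)\ge\kappa\ln(1+q)$. The mutual information between $z$ and the data is at most $n\chi^2(P_z\|U)\le n\varepsilon^2/q\le\lambda\kappa D$. For fixed $w$, independence of the $z_i$ gives

$$\ln\mathbb E_z\exp\Big(\lambda\sum_x(\mathbf 1_{A_z}(x)-1/q)w(x)\Big)\le(e^\lambda-1-\lambda)\frac{2D}q\le\lambda\kappa D,$$

where we used $e^\lambda-1-\lambda\le\lambda(e^\lambda-1)/2$. The Donsker–Varadhan inequality concludes. □

Let $o(z,z')$ be the fraction of coordinates in which $z$ and $z'$ agree. Then

$$P_z(A_{z'})=\big(1+\varepsilon(o(z,z')-1/q)\big)/q. \tag{8}$$

Fix $\kappa=1/200$ and $q\ge2$. Under the condition of lemma 13, the choice $w=\mathbf 1_{A_{\hat z}}$ shows that every estimator $\hat z$ satisfies

$$\mathbb E(1-o(z,\hat z))\ge1/4. \tag{9}$$

For (i) and (ii), take $D=\lfloor d/6\rfloor$, $q=2a$, and the largest $\varepsilon\le1$ allowed by lemma 13. Attach to each instance an independent uniform coordinate $u\in(0,1)$, and add one extra point $x_0$. Let $\mathcal F$ consist of the functions

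$$f_z(x,u)=\mathbf 1_{A_z}(x)+u,\qquad f_z(x_0)=1.$$

On $6D$ instances, of which $r_i$ lie in row $i$, this class has at most $\prod_i(1+r_i)\le7^D$ restrictions. Since $7^D<2^{3D}$ and $(6D+1)7^D<2^{6D}$, both dimensions are at most $d$.

*(i)* Let $P=P_z$, and let $Q$ be concentrated at $x_0$. Then $\mathbb EL^{top}_{f_{z'}}=(1-P_z(A_{z'}))^a$, with $P_z(A_{z'})\le1/a$. As $(1-p)^{a-1}\ge1/e$ for $p\le1/a$, equation (8) gives

$$\mathbb EL^{top}_{f_{z'}}-\mathbb EL^{top}_{f_z}\ge\varepsilon(1-o(z,z'))/(2e).$$

If $\hat z$ minimises the estimates, this difference at $z'=\hat z$ is at most twice the largest estimation error. By (9), the expected error is at least $c\varepsilon$. Exchanging the two classes and negating the scores gives the corresponding bound in $b,m$. We keep the larger of the two.

*(ii)* Let $P=P_z$ and $Q=U$. Given $g$, let $T$ be the largest negative score. The success probability is $1-\mathbb E_T(1-P(g>T))^k$. It is concave in $P$, and at most $1/2$ at $P=U$ by symmetry. It is therefore at most $1/2+k(P_z-U)w$, where

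$$w(x)=\mathbb E_T\big[(1-U(g>T))^{k-1}\Pr(g(x,u)>T\mid T)\big].$$

Exchangeability gives $Uw\le1/(k+1)$, so $\sum_xw(x)\le2D$. By lemma 13, the expected success probability of the algorithm is at most $1/2+\kappa\varepsilon$.

For $f_z$, the success probability is $1-\mathbb E(1-H(V))^k$. Here $V$ is the minimum of $k$ uniform variables, and $H(v)=v+\varepsilon(\min\{v,1/q\}-v/q)\ge v$. At $\varepsilon=0$, this probability is $1/2$. On $[0,1/q]$, the density of $V$ is at least $k/2$, $H(v)\le1/k$, and $H(v)-v\ge\varepsilon v/2$. The gain over $1/2$ is thus at least

$$\int_0^{1/(2k)}\frac k2\cdot\frac ke\cdot\frac{\varepsilon v}2\,dv=\frac\varepsilon{32e}>2\kappa\varepsilon.$$

*(iii)* Take $q=2$, $D=\lfloor k/(12\ln k)\rfloor$ and $\varepsilon=k^{-1/2}$. The assumption on $n$ ensures that (9) holds. Let $f$ give the cells the scores $1,\dots,2D$. Let $P=P_z$, and let $Q$ be uniform on $2D-1$ further points, one scored between each two consecutive cells.

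Except with probability $4De^{-k/(4D)}\le k^{-2}$, the list meets every cell and every further point. The comparison matrix then determines the cell of every positive instance. So there is a ranking loss $L^{(z')}$ which, on that event, indicates that at most $k/2$ positives lie in $A_{z'}$.

For $|p-1/2|\le1/(4\sqrt k)$, Stirling's formula shows that $\Pr(\mathrm{Bin}(k,p)\le k/2)$ has derivative at most $-c\sqrt k$ in $p$. By (8),

$$\mathbb EL^{(z')}_f-\mathbb EL^{(z)}_f\ge c(1-o(z,z'))-2k^{-2}.$$

We conclude from (9) as in (i). □

## 7. Conclusion and perspectives

For binary labels and independently drawn lists, monotonicity reduces uniform generalisation on lists to two ordinary empirical processes, localised at $1/a$ and $1/b$. Their size can be read from the training set. For classes of finite level dimension, the sample size grows nearly linearly with the list length, and one randomised function serves all monotone ranking losses.

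Two gaps remain. We do not know whether the iterated logarithm in theorem 5(ii) is needed. For balanced lists and samples, theorem 9 exceeds the lower bound by a factor of order $\sqrt{\ln n}$. It would also be useful to obtain a deterministic scoring function, and to allow dependence between the instances of a list.

## Appendix A: proof of lemma 7

Put $\eta=1/(2(J+1)^2)$. We encode a chain by recursive bisection. Each call receives an interval of indices $[i,e]$, containing $\ell$ indices, and an already encoded set $E$ with $\mu(E)\le2^{1-i}$. Its task is to approximate $A_j\cap E$ for $i\le j\le e$. The first call receives $[0,J]$ and the whole space.

Let $p$ be a middle index. The family of sets $A\cap E$, with $A$ in the class and $\mu(A)\le2^{-p}$, has VC dimension at most $d$. By Haussler's bound for $\mu$ conditioned on $E$, it contains a cover of $\mu$-accuracy $\eta2^{-e}$ and size at most $(C2^\ell/\eta)^d$. (One set suffices if $\mu(E)=0$.) Encode an element $B$ of this cover that approximates $A_p\cap E$.

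Now recurse on $[i,p-1]$ with the set $E$, and on $[p+1,e]$ with the set $B$. The second call is valid because $\mu(B)\le2^{-p}$. For $p<j\le e$, we have $A_j\subseteq A_p$ and $B\subseteq E$, so

$$\mu\big((A_j\cap E)\triangle(A_j\cap B)\big)\le\mu\big((A_p\cap E)\setminus B\big)\le\eta2^{-j}.$$

The depth of the recursion is at most $1+\log_2(J+1)$, and also at most $J+1$. The total error at index $j$ is thus at most $2^{-j}/(2(J+1))$.

There are $J+1$ calls, and the intervals at each depth are disjoint. The logarithm of the number of encodings is therefore at most

$$d\sum_{\text{calls}}\big(\ell\ln2+\ln(C/\eta)\big)\le Cd(J+1)\ln(J+2).$$

Let $\mathcal N$ contain one chain for each encoding that occurs. This at most doubles the errors. □

## Appendix B: proof of lemma 10

Put $N=n+m$. We may assume $\varepsilon_\pm<1$, since otherwise any bounded $g$ satisfies (7) at an extreme threshold.

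**The algorithm.** We run $T=\lfloor N/2\rfloor$ rounds. Each round reads a fresh positive example with probability $n/N$, and a fresh negative example otherwise. By Chernoff's bound, a sample is exhausted with probability at most $e^{-n/6}+e^{-m/6}\le\delta/2$. In that case we return any function. We may thus analyse the algorithm on infinite streams.

For $\theta\in\Theta=\{0,1/N,\dots,1\}$, put $\rho_\theta=(1-\theta)/n+\theta/m$, so that $\rho_\theta\ge1/N$. An *expert* is a triple $e=(\theta,A,\eta)$ with $\theta\in\Theta$, $A\in\mathcal A$ and $\eta=2^{-i}/\rho_\theta$, where $1\le i\le\lceil\log_2N\rceil$. There are $M\le2N^2|\mathcal A|$ experts, each with initial weight $w_e=1$.

At the start of a round, put $\mu_\theta=\sum_{e:\theta_e=\theta}w_e\eta_e$ and $F(x)=\sum_ew_e\eta_e\mathbf 1_{A_e}(x)$. Define

$$p_\theta(x)=\min\Big\{1,\ \frac1{\mu_\theta}\Big[F(x)-\sum_{\theta'<\theta}\mu_{\theta'}\Big]_+\Big\}.$$

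This places the mass $F(x)$ on the smallest values of $\theta$. Hence $p_\theta$ is nonincreasing in $\theta$, and at every $x$,

$$\sum_ew_e\eta_e(p_{\theta_e}-\mathbf 1_{A_e})=0,\qquad\sum_ew_e\eta_e\theta_e(p_{\theta_e}-\mathbf 1_{A_e})\le0. \tag{10}$$

After reading $x$, multiply the weight of $e=(\theta,A,\eta)$ by $1+\eta r_e$, where

$$r_e=\begin{cases}(1-\theta)(\mathbf 1_A(x)-p_\theta(x))/n&\text{if }x\text{ is positive},\\ \theta(p_\theta(x)-\mathbf 1_A(x))/m&\text{if }x\text{ is negative}.\end{cases}$$

Let $\bar p_\theta$ be the average of $p_\theta$ over the rounds. The output is

$$g(x)=\#\{\theta\in\Theta:\zeta<\bar p_\theta(x)\}+\zeta',$$

where $\zeta,\zeta'$ are fresh independent uniform variables on $(0,1)$. The curve $t\mapsto(\beta_g(t),\alpha_g(t))$ is the polygonal line from $(0,1)$ to $(1,0)$ through the vertices $V_\theta=(1-P\bar p_\theta,\,Q\bar p_\theta)$.

**The vertices.** We have $|\eta r_e|\le1/2$, so the weights stay positive. By (10), their sum never increases, whatever the label. Hence $w_e\le M$ throughout.

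Let $\mathbb E_l$ denote expectation given the past at round $l$. Since $1/(1+y)\le1-y+2y^2$ for $|y|\le1/2$, the process

$$w_e^{-1}\exp\sum_l\big(\eta\,\mathbb E_lr_e-2\eta^2\,\mathbb E_lr_e^2\big)$$

is a supermartingale starting at one. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, the final exponent is at most $\ln(2M^2/\delta)\le C\Lambda$ for every $e$.

Let $v(u,u_0)=u+u_0$ if $u_0\le1/2$, and $v(u,u_0)=2-u-u_0$ otherwise. This function is affine in $u$. Pointwise, $(\mathbf 1_A-p_\theta)^2$ is at most both $\mathbf 1_A+p_\theta$ and $2-\mathbf 1_A-p_\theta$. Writing $V_\theta=(\beta,\alpha)$, we obtain

$$\sum_l\mathbb E_lr_e=\frac TN\Delta,\qquad\sum_l\mathbb E_lr_e^2\le\frac TNW,$$

where

$$\Delta=(1-\theta)(\beta-\beta_A)+\theta(\alpha-\alpha_A),\qquad W=\frac{(1-\theta)^2v(\beta,\beta_A)}n+\frac{\theta^2v(\alpha,\alpha_A)}m.$$

Since $T\ge N/3$, we have $\Delta\le2\eta W+C\Lambda/\eta$ for every available $\eta$. As $W\le2\rho_\theta$, some available $\eta$ is within a factor two of $\min\{\sqrt{\Lambda/W},1/(2\rho_\theta)\}$. Thus $\Delta\le C(\sqrt{\Lambda W}+\Lambda\rho_\theta)$, which implies

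$$\Delta\le C(1-\theta)\Big(\sqrt{\frac{\Lambda v(\beta,\beta_A)}n}+\frac\Lambda n\Big)+C\theta\Big(\sqrt{\frac{\Lambda v(\alpha,\alpha_A)}m}+\frac\Lambda m\Big). \tag{11}$$

**The edges.** At a fixed point $(\beta,\alpha)$, changing $\theta$ by $1/N$ changes each side of (11) by at most $C/N\le C\rho_\theta$. After enlarging $C$, inequality (11) therefore holds with the same $\theta$ at $V_\theta$ and at $V_{\theta+1/N}$. It also holds at $(0,1)$ with $\theta=0$, and at $(1,0)$ with $\theta=1$. Its left side is affine in $(\beta,\alpha)$, and its right side is concave. So every point of the curve satisfies (11) for some $\theta$.

**Conclusion.** Fix $A\in\mathcal A$. If either right-hand side of (7) is at least one, an endpoint of the curve satisfies (7). Otherwise, choose by continuity a point of the curve with $\beta=\Pi_{\varepsilon_+}(\beta_A)$.

We have $v(\beta,\beta_A)\le4\beta_A(1-\beta_A)+(\beta-\beta_A)$. Hence, for a universal $C'$,

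$$C\Big(\sqrt{\frac{\Lambda v(\beta,\beta_A)}n}+\frac\Lambda n\Big)\le\frac{\beta-\beta_A}2+C'\Big(\sqrt{\frac{\Lambda\beta_A(1-\beta_A)}n}+\frac\Lambda n\Big)<\beta-\beta_A,$$

provided $C_0$ is large enough. If $\alpha>\Pi_{\varepsilon_-}(\alpha_A)$, the same strict inequality would hold for $\alpha$, and the two together would contradict (11). This point therefore satisfies (7). □
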